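# The Exact Expurgation Radius of Binary Linear Block Codes under ML Decoding above the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the distance spectrum of a long binary linear block code is relevant to its maximum-likelihood (ML) decoding error probability. The channel is memoryless, binary-input and output-symmetric, with a finite sub-Gaussian log-likelihood ratio; this includes the binary symmetric and binary-input AWGN channels. For rates from the critical rate up to capacity, we show that for every code, deleting all codewords above an explicit normalized weight δ + ε changes the error probability by at most a constant factor. The factor tends to one when the error probability vanishes. The radius δ is the mean of the binomial weighting in the modified Shulman–Feder bound. It is at most half of the normalized redundancy, and no smaller radius is valid for all codes. It follows that, asymptotically, no reliable code in this range of rates has a larger ratio of code-bit to block error probability than a random linear code. The constants are not explicit.

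## 1 Introduction

Most upper bounds on the ML decoding error probability of a linear code are computed from its distance spectrum (see [14] for a survey). Such a bound becomes tighter, and needs less knowledge of the code, whenever a part of the spectrum can be discarded in advance.

Twitto, Sason and Shamai [17, Section 4] discard codewords on geometric grounds. Only the Voronoi neighbors of the transmitted word bound its decision region, and in an $(N,K)$ code their weights satisfy [1, 2]
$$l\le N-K+1. \tag{1}$$
Deleting all heavier words is called in [17] the *trivial expurgation*. It preserves the error event itself, which is more than a performance bound requires. We therefore ask: *what is the least weight above which the spectrum of every code of a given rate can be deleted, if only the probability of error has to be preserved?*

The answer is a parameter which appears in [17] for another purpose. The modified Shulman–Feder bound derived there refines [16] by a binomial weighting of the Hamming weights, with parameter
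$$\delta(\rho)=\frac{A(\rho)}{A(\rho)+B(\rho)} \tag{2}$$
(the definitions are recalled in Section 2). Suppose that the rate lies between the critical rate and capacity, and let $\rho$ be the optimizing parameter of the random coding exponent. For channels with a finite sub-Gaussian log-likelihood ratio, we prove that the least weight is asymptotically $N\delta(\rho)$, which never exceeds $(N-K)/2$.

The closest earlier results are of three kinds. First, Barg and Forney [4] (see also [3]) found the typical weight of a decoding error of *random* codes on the binary symmetric channel (BSC). Above the critical rate it is the Elias radius $2\delta_{\rm GV}(1-\delta_{\rm GV})$, where $\delta_{\rm GV}$ is the Gilbert–Varshamov distance. Our lower bound on the radius is essentially their observation.

Second, Poltyrev [12] and Ma, Liu and Bai [9] truncate the spectrum of an *arbitrary* code by confining the noise to a region. On the BSC, making the resulting extra term as small as the sphere-packing bound leads to the larger radius $2\delta_{\rm GV}$.

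Third, every code contains light words which force a lower bound on its error probability [5], and relative distance above $2p(1-p)$ implies reliability on a BSC with crossover probability $p$ [11, 8]. These results do not compare the heavy errors of a code with its own light errors. That comparison is the contribution of this paper.

Section 2 collects preliminaries. Section 3 states the expurgation theorem and shows that its radius is optimal. Section 4 proves the proposition on which the theorem rests. Applications are given in Section 5, and Section 6 concludes.

## 2 Preliminaries

Logarithms are natural, rates are in nats unless stated otherwise, $h$ is the binary entropy function, and $\bar p=1-p$.

### 2.1 The Channel and the Error Probabilities

We map the bits $0,1$ to $+1,-1$, and take as the channel output $y$ one half of the log-likelihood ratio. A memoryless binary-input output-symmetric channel is called *regular* if $Y$ is almost surely finite, is not almost surely zero, and satisfies $\mathbb E e^{\theta Y^2}<\infty$ for some $\theta>0$. Its transition law is then
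$$W_x(dy)=e^{xy}\,b(dy),\qquad x=\pm1,$$
where $b$ is a symmetric measure whose total mass $Z\in(0,1)$ is the Bhattacharyya constant. We put $\beta=b/Z$. The BSC with $0<p<\frac12$ and the binary-input AWGN channel are regular.

Let $\mathcal C$ be an $(N,K)$ linear code with spectrum $\{A_l\}$. For $\mathcal S\subseteq\mathcal C$, let $P_{{\rm e}|0}(\mathcal S)$ be the probability that some nonzero word of $\mathcal S$ is at least as likely as the transmitted all-zero word, and let $P_{\rm e}=P_{{\rm e}|0}(\mathcal C)$. The average error probability $P_{\rm ML}$ of an ML decoder satisfies $P_{\rm ML}\le P_{\rm e}\le 2P_{\rm ML}$.

### 2.2 The Simplified DS2 Bound and the Sphere-Packing Bound

Throughout, $s$ and $\rho$ are linked by $s=1/(1+\rho)$. In our notation, the functions of [17] and Gallager's function [7] are given by
$$A(\rho)=\int\cosh^{\rho-1}(sy)\,db,\qquad \frac{A(\rho)+B(\rho)}2=\int\cosh^{\rho+1}(sy)\,db=e^{-E_0(\rho)}.$$
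Set $R(\rho)=E_0'(\rho)$ and $E(\rho)=E_0(\rho)-\rho R(\rho)$. As $\rho$ increases from 0 to 1, $R(\rho)$ decreases from capacity to the critical rate, and $E(\rho)>0$ for $\rho>0$.

We use two known bounds. By the sphere-packing bound ([15], and [18] for continuous outputs), all codes of rate at least $R(\rho)$ satisfy
$$P_{\rm e}\ge e^{-N(E(\rho)+o(1))}, \tag{3}$$
where the $o(1)$ term does not depend on the code. Next, let $\mathcal C$ have rate $R$, let $\mathcal C_{\mathcal U}$ consist of its words with weights in $\mathcal U\subseteq\{1,\dots,N\}$, and put $B_l=2^{K-N}\binom Nl$. The block-error version of [17, Theorem 4] states that, for $0<\rho\le1$,
$$P_{{\rm e}|0}(\mathcal C_{\mathcal U})\le e^{-N(E_0(\rho)-\rho R)}\left[\sum_{l\in\mathcal U}\frac{A_l}{B_l}\binom Nl\delta(\rho)^l(1-\delta(\rho))^{N-l}\right]^\rho . \tag{4}$$

### 2.3 Tilted Measures

For $s\in(0,1]$ and $t\in[0,1]$, put $t_+=t$, $t_-=1-t$ and $S(y)=t_+e^{sy}+t_-e^{-sy}$. Define a law of two inputs and one output by
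$$Q_{s,t}(x,x',dy)\ \propto\ t_xt_{x'}\,e^{s(x+x')y}\,S(y)^{\rho-1}\,b(dy).$$
Given $Y=y$, the inputs are independent, each with law $t_xe^{sxy}/S(y)$. The output law $q$ and the channel $V$ from $X$ to $Y$ are
$$q\propto S^{1/s}\,b,\qquad V_x\propto e^{sxy}S^\rho\, b\ \propto\ W_x^{\,s}q^{1-s}. \tag{5}$$
Their log-densities with respect to $b$ are bounded in absolute value by $|y|+O(1)$, uniformly in $s$ and $t$. With $p(y)=1/(1+e^{2sy})$, a direct calculation under $Q_{s,1/2}$ gives
$$\delta(\rho)=\Pr(X\ne X')=\mathbb E[2p\bar p],\qquad R(\rho)=\ln2-\mathbb E\,h(p). \tag{6}$$

We often use the fact that reweighting a law by an increasing function cannot lower the mean of an increasing function.

**Lemma 1.**

(a) The function $\delta$ is strictly increasing, and $\delta(\rho)\le\frac12\big(1-R(\rho)/\ln 2\big)$. If $\rho\le1$, then $Q_{s,t}(X\ne X')\le\delta(\rho)$ for all $t$.

(b) For every $s$ and every input law $\pi$, exactly one $t$ gives $X$ the law $\pi$. Let $I(s,\pi)=I(\pi,V)$ and $D(s,\pi)=D(V\|W|\pi)$ for this $t$. Both functions are continuous, $D(1,\pi)=0$, and $I(s,\pi)\to0$ uniformly as $s\to0$. Every channel $\tilde V$ satisfies
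$$sD(\tilde V\|W|\pi)+(1-s)I(\pi,\tilde V)\ \ge\ sD(s,\pi)+(1-s)I(s,\pi)+sD(\tilde V\|V|\pi). \tag{7}$$

*Proof.* (a) For $t=\frac12$ the density of $q$ has logarithmic derivative $\tanh(sy)$, so $|Y|$ increases stochastically with $s$. The function $2p\bar p=\frac12\cosh^{-2}(sy)$ decreases in $|y|$, and strictly in $s$ when $y\neq0$. This gives the monotonicity. The upper bound follows from (6) and $h(p)\ge4p\bar p\ln2$.

Write $S=\cosh(sy)(1+v)$, where $v=m\tanh(sy)$ and $m=2t-1$. Then
$$Q_{s,t}(X\neq X')=\frac{(1-m^2)\int S^{\rho-1}db}{2\int S^{\rho+1}db}.$$
The even part of $(1+v)^{\rho+1}$ is at least 1. For $\rho\le1$, the even part of $(1+v)^{\rho-1}$ is at most $(1-v^2)^{\rho-1}\le(1-m^2)^{-1}$. The last claim follows.

(b) A suitable $t$ exists by continuity. We may assume that the left side of (7) is finite. If $\tilde q$ is the output law of $\tilde V$, then (5) gives
$$D(\tilde V\|V|\pi)=sD(\tilde V\|W|\pi)+(1-s)\big[I(\pi,\tilde V)+D(\tilde q\|q)\big]+\text{const}.$$
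Taking $\tilde V=V$ identifies the constant, and $D(\tilde q\|q)\le D(\tilde V\|V|\pi)$ yields (7). By (7), the pair $(s,\pi)$ determines the joint law of $(X,Y)$, and hence $t$. Uniqueness and compactness make $t$ continuous in $(s,\pi)$, so $I$ and $D$ are continuous by dominated convergence. For $s=1$ we have $V=W$. Finally, the choice $\tilde V_x=\beta$ in (7) gives $(1-s)I(s,\pi)\le s\ln(1/Z)$. □

## 3 The Expurgation Radius

### 3.1 Removal of the Heavy Codewords

**Theorem 1 (Expurgation Theorem).** Fix a regular channel, $0<\rho\le1$ and $\varepsilon>0$. There are positive constants $c,M,N_0$ with the following property. Let $\mathcal C$ be a binary linear code of length $N\ge N_0$ such that
$$P_{\rm e}\ge e^{-N(E(\rho)+c)}; \tag{8}$$
this holds in particular whenever the rate is at least $R(\rho)$. Let $\mathcal C'$ consist of the codewords of weight at most $(\delta(\rho)+\varepsilon)N$, and let $\mathcal C''$ consist of the others. Then
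$$P_{{\rm e}|0}(\mathcal C'')\le10\,P_{\rm e}^{\,1+c} \tag{9}$$
and
$$P_{{\rm e}|0}(\mathcal C')\le P_{\rm e}\le M\,P_{{\rm e}|0}(\mathcal C'). \tag{10}$$

A heavy word can compete in two ways. Either it and the transmitted word are both plausible, or the transmitted word has an exponentially small posterior probability. The next two statements treat these cases, for equiprobable codewords. The first is proved in Section 4.

**Proposition 1.** Fix a regular channel, $0<\rho_0\le1$ and $\varepsilon>0$. There is $\eta>0$ such that the following holds for every linear code with $N\ge1/\eta$ and $P_{\rm e}\ge e^{-N(E(\rho_0)+\eta)}$. The probability that two codewords at distance greater than $(\delta(\rho_0)+\varepsilon)N$ both have posterior probability at least $e^{-\eta N}$ is at most $e^{-\eta N}P_{\rm e}$.

**Lemma 2.** Fix a regular channel and $\eta,L>0$. There is an integer $k\ge2$ such that, for all sufficiently long linear codes, the posterior probability of the transmitted word is below $e^{-\eta N}$ with probability at most $(4P_{\rm e})^{1+1/k}+e^{-LN}$.

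*Proof.* By symmetry, assume that the all-zero word is sent. The negative logarithm of its posterior probability is
$$\Phi(\mathbf y)=\ln\sum_{\mathbf c\in\mathcal C}\exp\Big(-2\sum_{i\in{\rm supp}\,\mathbf c}y_i\Big),$$
which is 2-Lipschitz in the $\ell_1$ norm. If $\mu^*$ is the largest posterior probability, then
$$\Pr(\Phi\ge\ln2)\le P_{\rm ML}+\mathbb E\big[\mu^*;\ \mu^*\le\tfrac12\big]\le 2P_{\rm e},$$
because $\mathbb E[1-\mu^*]=P_{\rm ML}$.

Split the coordinates into $k+1$ blocks, each of size at most $N/k$. Let $\mathcal B_j$ be the event that, given the outputs outside block $j$, the conditional probability of $\{\Phi\ge\ln2\}$ is at least $\frac12$. Then $\Pr(\mathcal B_j)\le4P_{\rm e}$. Since $\mathcal B_j$ does not depend on block $j$, the Loomis–Whitney inequality for product measures [6] gives
$$\Pr\Big(\bigcap_j\mathcal B_j\Big)\le\prod_j\Pr(\mathcal B_j)^{1/k}\le(4P_{\rm e})^{1+1/k}.$$

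Call a block *large* if $\sum|Y_i|>\eta N/5$ on it. This forces $\sum Y_i^2>\eta^2kN/25$. By the Chernoff bound we can choose $k$ so that a large block exists with probability at most $e^{-LN}$.

Suppose that $\Phi>\eta N$ and no block is large. If block $j$ is resampled, then with probability at least $\frac12$ it is again not large, and in that case $\Phi\ge\eta N/5\ge\ln2$. Hence every $\mathcal B_j$ occurs. □

*Proof of Theorem 1.* Take $\eta$ from Proposition 1 with $\rho_0=\rho$, and $k$ from Lemma 2 with $L=2(E(\rho)+1)$. Let $c=\min\{1/k,\ \eta/(E(\rho)+1)\}$. The assertion about the rate follows from (3).

Suppose that a word of $\mathcal C''$ is at least as likely as the all-zero word. Then either the event of Lemma 2 or the event of Proposition 1 occurs. By symmetry, the probability of the latter does not depend on the transmitted word. Using (8), we obtain
$$P_{{\rm e}|0}(\mathcal C'')\le(4P_{\rm e})^{1+1/k}+e^{-LN}+e^{-\eta N}P_{\rm e}\le(8+1+1)P_{\rm e}^{1+c}.$$

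To prove (10), define $p_*$ by $10p_*^c=\frac12$. If $P_{\rm e}\le p_*$, then (9) gives $P_{{\rm e}|0}(\mathcal C')\ge P_{\rm e}/2$.

Suppose that $P_{\rm e}>p_*$. In a code of dimension at least two, a random hyperplane contains any given nonzero word with probability at least $\frac13$. Some hyperplane therefore retains a third of the error probability. Repeating this step, we reach one of two subcodes:

- A subcode with error probability in $(p_*/3,p_*]$. It satisfies (8) for large $N$, so the previous case gives $P_{{\rm e}|0}(\mathcal C')\ge p_*/6$.
- A one-dimensional subcode with error probability above $p_*$. The weight $l$ of its nonzero word satisfies $Z^l>p_*$, so that word lies in $\mathcal C'$ for large $N$.

Thus (10) holds with $M=6/p_*$. □

*Discussion:* By Lemma 1(a), a code of rate $R(\rho)$ has $N\delta(\rho)\le(N-K)/2$, so the limit (1) is asymptotically at least halved. Theorem 1 assumes nothing about the spectrum or the minimum distance. Moreover, (8) involves only the error probability, so a code with a smaller error exponent admits a smaller radius, whatever its rate.

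### 3.2 Optimality of the Radius

**Theorem 2 (The Radius Cannot Be Reduced).** Fix a regular channel, $0<\rho\le1$ and $\varepsilon>0$. Draw $\mathcal C$ uniformly among the linear codes of length $N$ and dimension $\lceil NR(\rho)/\ln2\rceil$, and let $\mathcal U=\{l:1\le l\le(\delta(\rho)-\varepsilon)N\}$. With probability tending to one, $P_{\rm e}=e^{-N(E(\rho)+o(1))}$ and
$$P_{{\rm e}|0}(\mathcal C_{\mathcal U})\le e^{-\rho\varepsilon^2N}P_{\rm e}.$$

*Proof.* We have $\mathbb EA_l\le B_l$. By Hoeffding's inequality, the bracket in (4) has mean at most $e^{-2\varepsilon^2N}$. When all nonzero weights are included, its mean is at most 1. With probability at least $1-2/N$, neither bracket exceeds $N$ times the respective bound. The factor in front of the bracket is $O(e^{-NE(\rho)})$, and comparison with (3) completes the proof. □

## 4 Proof of Proposition 1

If the proposition failed, two distant plausible codewords would be a dominant cause of error. We show that the noise would then look locally like one of the laws of Section 2.3. We also show that such noise is too unlikely to be dominant, and we begin with this part.

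Write $s_0=1/(1+\rho_0)$ and $\delta_0=\delta(\rho_0)$, and define
$$f(u)=\ln(1+e^{-2s_0u}),\qquad F=\tfrac12\big[f(XY)+f(X'Y)\big],\qquad H_0=\ln2-R(\rho_0).$$
By (6), $F$ has mean $H_0$ under $Q_{s_0,1/2}$. Also $\int e^{\rho_0f}dW_+=2^{\rho_0}e^{-E_0(\rho_0)}$. Hence, for the transmitted word $\mathbf X$, the Chernoff bound gives
$$\Pr\Big(\sum_{i=1}^N f(X_iY_i)>N(H_0+\gamma)\Big)\le e^{-N(E(\rho_0)+\rho_0\gamma)}. \tag{11}$$

### 4.1 A Single-Letter Inequality

Call a law of $(X,X',Y)$ on $\{\pm1\}^2\times\mathbb R$ *stable* if
$$I(X;X'|Y)\le I(X;X'|\tilde Y)$$
whenever $\tilde Y$ is obtained by passing $Y$ through a channel. Taking $\tilde Y$ constant, a stable law satisfies
$$I(X';Y|X)\le I(X';Y). \tag{12}$$

**Lemma 3.** Under a stable law, suppose that $\mathbb E[X|Y]=\mathbb E[X'|Y]$ and that this variable is not constant. Then ${\rm Cov}(X,X'|Y)\ge0$ almost surely.

*Proof.* Let $\mathcal K$ be the support of the distribution of the posterior law of $(X,X')$ given $Y$. Suppose that $P_1\in\mathcal K$ has negative covariance, and choose another point $P_0\in\mathcal K$. Let $\phi(\lambda)$ be the mutual information of $P_\lambda=\lambda P_1+(1-\lambda)P_0$.

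Consider a channel which merges suitable fractions of the outputs with posteriors near $P_0$ and near $P_1$ into one new symbol, and otherwise leaves $Y$ unchanged. Stability and continuity give
$$\phi(\lambda)\ge\lambda\phi(1)+(1-\lambda)\phi(0). \tag{13}$$
Thus $\phi>0$ on $(0,1]$. The covariance cannot vanish there, so it remains negative.

Let $p=P_\lambda(X=1)$, and let dots denote derivatives in $\lambda$. Then
$$\phi''=\sum\frac{\dot P_\lambda^2}{P_\lambda}-\frac{2\dot p^2}{p\bar p}.$$
The number of ones among $X,X'$ has mean $2p$ and variance below $2p\bar p$. The Cauchy–Schwarz inequality therefore gives $4\dot p^2<2p\bar p\sum\dot P_\lambda^2/P_\lambda$. So $\phi$ is strictly convex, contradicting (13). □

**Lemma 4.** Let $\tau$ be a random law of $(X,X',Y)$, and let $s,s'\in[0,1]$ be constants. Suppose that almost surely:

(i) $\tau$ is stable.

(ii) If $s>0$, then $(X,Y)$ is distributed as under $Q_{s,t}$ for some $t$. If $s=0$, then $X$ and $Y$ are independent. The same holds for $(X',Y)$ and $s'$.

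(iii) If $s=s'=0$, then the law of $Y$ given $(X,X')$ is $W_X$ when $X=X'$, and $\beta$ otherwise.

Suppose also that, after averaging over $\tau$, we have $\mathbb E[(X-X')Y]=0$ and $\Pr(X\ne X')>\delta_0$. Then $\mathbb EF>H_0$.

*Proof.* On $\{X\ne X'\}$ we have $F=\ln(2\cosh s_0Y)$, which increases with $|Y|$. On $\{X=X'\}$ we have $F=f(XY)$, which decreases with $XY$. Under $Q_{s,1/2}$, the law of $Y$ on the first event and the law of $XY$ on the second are, respectively,
$$\gamma_\rho\propto\cosh^{\rho-1}(sy)\,b(dy),\qquad\alpha_\rho\propto(1+e^{-2su})^{\rho-1}\,W_+(du).$$
Let $F_1$ and $F_0$ be the corresponding conditional means of $F$ for $\rho=\rho_0$. Then $H_0=\delta_0F_1+(1-\delta_0)F_0$ and $F_1\ge\ln2>H_0$, so $F_1>F_0$. It therefore suffices to prove, for almost every $\tau$, that
$$\mathbb E_\tau[F\mid X\ne X']\ge F_1,\qquad\mathbb E_\tau[F\mid X=X']\ge F_0. \tag{14}$$

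Since $\rho_0\le1$, comparison with $\gamma_{\rho_0}$ and $\alpha_{\rho_0}$ gives the following criterion.

(∗) *The first inequality in (14) holds if $Y$ has a convex density with respect to $b$ on $\{X\neq X'\}$. The second holds if $XY$ has a nonincreasing density with respect to $W_+$ on $\{X=X'\}$.*

For the first claim, note that the even part of a convex function is nondecreasing in $|y|$. By symmetry we may assume that $s\ge s'$.

*Case 1: $s'=0$.* If $s=0$, then (iii) and (∗) give (14). If $s>0$, then (12) shows that $Y$ has law $V_X$ given $(X,X')$. The density $e^{sxy}S^\rho$ is log-convex. Under $V_x$, the variable $u=xY$ has density proportional to $(t_x+t_{-x}e^{-2su})^\rho$ with respect to $W_+$. So (∗) applies again.

*Case 2: $s'>0$.* We first show that $X$ and $X'$ have the same posterior. Let $S_2$ be the function $S$ associated with $(X',Y)$, and put
$$\psi=\frac1s\ln S-\frac1{s'}\ln S_2 .$$
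The two output laws agree, so $\psi$ is constant on the support of $b$. Its derivative is $\psi'(y)=\mathbb E_\tau[X-X'|Y=y]$.

Either $\psi'$ has a constant sign (possibly zero), or it has the sign of an affine function of slope $s-s'>0$. By Rolle's theorem, $\psi'$ has a zero in $(-y,y)$ for every support point $y>0$. Hence either $\psi'\equiv0$, or $y\psi'(y)>0$ at every nonzero support point. Since $\mathbb E[(X-X')Y]=0$, we get $\psi'\equiv0$ almost surely.

If $t\in\{0,1\}$, then $\tau=Q_{s,t}$. Otherwise Lemma 3 gives $\tau(X\ne X')\le Q_{s,t}(X\ne X')$. Replacing $\tau$ by $Q_{s,t}$ thus preserves $\mathbb EF$ and the inequality $\Pr(X\ne X')>\delta_0$. Lemma 1(a) now forces $\rho>\rho_0$, and it remains to prove (14) for $Q_{s,t}$. The two relevant densities are proportional to
$$S(y)^{\rho-1}\qquad\text{and}\qquad\sum_xt_x^2\,(t_x+t_{-x}e^{-2su})^{\rho-1}. \tag{15}$$
For $\rho\ge1$, criterion (∗) applies. From now on let $\rho_0<\rho<1$.

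The even part of $S^{\rho-1}$ is $\cosh^{\rho-1}(sy)$ times a nondecreasing function of $|y|$. The ratio $\cosh^{\rho-1}(sy)/\cosh^{\rho_0-1}(s_0y)$ also increases with $|y|$, because $s<s_0$ and $1-\rho<1-\rho_0$. This proves the first inequality in (14).

Put $p=1/(1+e^{2su})$. With respect to $\alpha_\rho$, the second law in (15) has density proportional to $\sum_xt_x^2(t_x\bar p+t_{-x}p)^{\rho-1}$. The derivative of this sum in $p$ is at least
$$(1-\rho)(t_+-t_-)(t_+^\rho-t_-^\rho)\ge0.$$
Since $f$ increases with $p$, we get $\mathbb E[F|X=X']\ge\int f\,d\alpha_\rho$. We finish by showing that this integral is nondecreasing in $\rho\in[\rho_0,1]$.

Its derivative is $s\,{\rm Cov}_{\alpha_\rho}(\chi(p),G(p))$, where
$$\chi(p)=-2\ln\bar p-(1-\rho)h(p),\qquad G(p)=f(u)=\ln\big(1+(p/\bar p)^{s_0/s}\big).$$
Under $\alpha_\rho$, the law of $p$ is $\bar p^{\,2}\mu(dp)$, where $\mu$ is invariant under $p\mapsto\bar p$. The covariance is the $\mu\otimes\mu$ integral over $\{v<p\}$ of
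$$\Delta(p,v)=\bar p^{\,2}\bar v^{\,2}\,[\chi(p)-\chi(v)]\,[G(p)-G(v)].$$
The function $\chi$ is convex, with $\chi(0)=0<\chi(\frac12)$. So $\Delta(p,v)<0$ implies $\chi(p)<\chi(v)\le0$ and $p<\frac12$. In that case
$$p[\chi(\bar p)-\chi(v)]-\bar p[\chi(v)-\chi(p)]=(1+\rho)h(p)-\chi(v)\ge0$$
and, since $s_0/s\ge1$,
$$p[G(\bar p)-G(v)]-\bar p[G(p)-G(v)]\ge pG(\bar p)-\bar pG(p)\ge-p\ln p+\bar p\ln\bar p\ge0.$$
Multiplying the two comparisons gives $\Delta(\bar p,v)\ge-\Delta(p,v)$. Every negative contribution is thus offset by its reflection, and the covariance is nonnegative. □

### 4.2 Reduction to a Single Letter

Suppose that Proposition 1 is false. Then there is a sequence of counterexamples with $\eta\to0$ and $\eta N\ge1$. We construct from it a random law which contradicts Lemma 4.

*Step 1: Conditioning on the ambiguous outputs.* Call a codeword *plausible* if its posterior probability is at least $e^{-\eta N}$. From the event in the proposition, remove two sets of outputs:

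- those for which some plausible word has $\sum f(x_iy_i)>N(H_0+5\eta/\rho_0)$;
- those with $\sum y_i^2>LN$, where $L$ is a large constant.

By (11), the first set has probability at most $e^{\eta N}e^{-N(E(\rho_0)+5\eta)}\le e^{-3\eta N}P_{\rm e}$. The second has probability at most $e^{-3\eta N}P_{\rm e}$ by the sub-Gaussian assumption. The remaining set $\mathcal G$ has probability at least $e^{-2\eta N}P_{\rm e}$.

Let $\nu$ be the output law conditioned on $\mathcal G$. Under $\nu$, let $\mathbf X,\mathbf X'$ be a distant plausible pair, chosen as a *function* of $\mathbf Y$. Then
$$\frac1N\sum 1\{X_i\ne X_i'\}>\delta_0+\varepsilon,\qquad\frac1N\sum F(X_i,X'_i,Y_i)\le H_0+o(1),$$
$$\frac1N\Big|\sum(X_i-X_i')Y_i\Big|\le\eta,\qquad\frac1N\sum Y_i^2\le L. \tag{16}$$

*Step 2: Two bounds on a conditional error probability.* Relabel the coordinates by an independent uniform permutation, which is included in all conditioning below. For $k\le N$, put $Y^k=(Y_1,\dots,Y_k)$ and $U=(Y_{k+1},\dots,Y_N)$. Fix a deterministic ML decoder, and let $\varphi(\mathbf x,u)$ be its error probability on the true channel given that $\mathbf x$ is sent and $U=u$. Define
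$$\Gamma=\ln\frac{d\nu_{Y^k|U}}{d\beta^k},\qquad\Theta=-\ln\nu(\mathbf X|U),\qquad\Lambda=\ln\frac{d\nu_{Y^k|\mathbf X,U}}{dW_{\mathbf X}},$$
where $W_{\mathbf x}=\prod_{i\le k}W_{x_i}$. Primed symbols refer to $\mathbf X'$, and every statement about $\mathbf X$ below also holds for $\mathbf X'$. Since $\mathbf X$ is a function of $\mathbf Y$,
$$\Lambda=\Gamma+\Theta-\sum_{i\le k}X_iY_i+k\ln(1/Z). \tag{17}$$

The density of $\nu_{\mathbf X\mathbf Y}$ with respect to the true joint law is at most $e^{\eta N}/\Pr(\mathcal G)\le e^{3\eta N}/P_{\rm e}$. This density equals $\omega e^\Lambda$, where $\omega$ is the corresponding density of $(\mathbf X,U)$. Since $\mathbb E_\nu[\varphi/\omega]\le P_{\rm e}$, we obtain
$$\mathbb E_\nu\big[\varphi(\mathbf X,U)\,e^\Lambda\big]\le e^{3\eta N}. \tag{18}$$

In the other direction, suppose that distinct codewords $\mathbf x,\mathbf x'$ differ in $d$ of the first $k$ places. Their decision regions are disjoint, so by Jensen's inequality
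$$\varphi(\mathbf x,u)+\varphi(\mathbf x',u)\ge\int\min(dW_{\mathbf x},dW_{\mathbf x'})=Z^d\,\mathbb E_{\beta^d}e^{-|Y_1+\dots+Y_d|}\ge Z^de^{-O(\sqrt d)}. \tag{19}$$

*Step 3: A block of nearly independent outputs.* By (17), both $\Lambda$ and $\Lambda'$ are at least $\Gamma-\sum_{i\le k}|Y_i|$. Combining (18), (19), (16) and Jensen's inequality gives
$$g(k):=\mathbb E_\nu\Gamma=O(k+\eta N).$$
The increment $g(k)-g(k-1)$ is the mean divergence from $\beta$ of one random output given $N-k$ others. It is nonincreasing in $k$. Therefore
$$T_k:=\mathbb E\,D\Big(\nu_{Y^k|U}\,\Big\|\,\prod_{i\le k}\nu_{Y_i|U}\Big)=g(k)-k[g(k)-g(k-1)]\le2g(k)-g(2k).$$
Along the scales $k=2^j\lceil\sqrt\eta N\rceil\le N$, the ratio $g(k)/k$ is nonnegative, bounded and nonincreasing. The number of these scales tends to infinity. We may thus fix a scale $k=n$ with $T_n=o(n)$. Note that $\eta N=o(n)$ and $n\ge\sqrt N$.

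*Step 4: Fixing the side information.* Let $J_1$ list the integer parts of $\Lambda,\Lambda',\Theta,\Theta'$. These variables have absolute means $O(N)$, so $H(J_1)=O(\ln N)$.

We next use the pinning argument of [10, 13]. Put $\xi_i=(X_i,X_i')$. For independent uniform indices $i,i_1,i_2,\dots$ in $\{1,\dots,n\}$, the chain rule gives
$$\sum_{0\le j\le\sqrt n}I(\xi_i;\xi_{i_{j+1}}\mid U,J_1,\xi_{i_1},\dots,\xi_{i_j})\le\ln4 .$$
Hence there is a list $J_2$ of at most $\sqrt n$ of the $\xi_i$ such that, with $J=(J_1,J_2)$, the average of $I(\xi_i;\xi_j|U,J)$ over $i,j\le n$ tends to zero. Moreover $H(J)=o(n)$.

Adding $J$ to the conditioning changes $\Lambda$ by $-\ln\nu(J|\mathbf X,U)$, and changes $\Theta$ by $\ln\nu(J|U)-\ln\nu(J|\mathbf X,U)$. Both changes are $o(n)$ in $L^1$, while the original $\Lambda$ and $\Theta$ are determined by $J$ up to 1. The quantity $T_n$ grows by at most $H(J)$. By (18), $\mathbb E(\Lambda+\ln\varphi)^+=o(n)$. Finally, the first three averages in (16) change by $O(n^{-1/2})$ in $L^2$ when they are taken over the random block $\{1,\dots,n\}$, and the fourth keeps its mean.

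By Markov's inequality, we can fix one value of the permutation, $U$ and $J$ for which all these estimates hold conditionally. *From now on $\nu$ denotes this conditional law*, and we omit $u$. Write $\langle\cdot\rangle$ for the average over $i\le n$, and put
$$na=D(\nu_{Y^n|\mathbf X}\|W_{\mathbf X}\,|\,\nu_{\mathbf X}),\qquad nr=H(\mathbf X)=I(\mathbf X;Y^n).$$
These are the means of the modified $\Lambda$ and $\Theta$. We have obtained:

- **(C1)** With probability tending to one, $\varphi(\mathbf X)\le e^{-na+o(n)}$ and $\nu(\mathbf X)\le e^{-nr+o(n)}$.
- **(C2)** $T:=D(\nu_{Y^n}\|\prod_i\nu_{Y_i})=o(n)$.
- **(C3)** For uniformly bounded functions $\phi_i$, the variance of $\langle\phi_i(\xi_i)\rangle$ tends to zero (by Pinsker's inequality).
- **(C4)** The first three relations of (16) hold on the block in expectation, up to $o(1)$, and $\langle\mathbb EY_i^2\rangle=O(1)$.

Let $\tau_i$ be the law of $(X_i,X_i',Y_i)$. By (C4), the empirical distributions of $\tau_1,\dots,\tau_n$ are tight for the weak topology. Pass to a subsequence along which they converge to the distribution of a random law $\tau$, and along which $r,r'$ converge in $[0,\infty]$. By uniform integrability, after averaging over $\tau$,
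$$w:=\Pr(X\ne X')\ge\delta_0+\varepsilon,\qquad\mathbb E[(X-X')Y]=0,\qquad\mathbb EF\le H_0. \tag{20}$$
It remains to verify conditions (i)–(iii) of Lemma 4.

*Step 5: Condition (ii).* Let $\pi_i$ and $\pi$ be the laws of $X$ under $\tau_i$ and $\tau$. Put $I_i=I(X_i;Y_i)$, $D_i=D(\nu_{Y_i|X_i}\|W|\pi_i)$ and
$$n\kappa=D\Big(\nu_{Y^n|\mathbf X}\,\Big\|\,\prod_i\nu_{Y_i|X_i}\,\Big|\,\nu_{\mathbf X}\Big).$$
Then
$$a=\kappa+\langle D_i\rangle,\qquad r=\kappa+\langle I_i\rangle-T/n. \tag{21}$$
Let $\bar I(s)=\mathbb E\,I(s,\pi)$, $\bar D(s)=\mathbb E\,D(s,\pi)$ and $r_\infty=\lim r$. We claim that
$$\bar I(s)<r_\infty\quad\Longrightarrow\quad\limsup a\le\bar D(s). \tag{22}$$

This is the change of measure behind the sphere-packing bound [15]. Let $V_{\mathbf x}$ and $\mathbf q$ be the products of the channels and output laws which Lemma 1(b) assigns to $(s,\pi_i)$. The decision regions $\mathcal D_{\mathbf x}\subseteq\mathbb R^n$ are disjoint, so $\mathbb E[\mathbf q(\mathcal D_{\mathbf X})/\nu(\mathbf X)]\le1$. By (C1) and (C3), some codeword $\mathbf x$ satisfies all of
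$$\varphi(\mathbf x)\le e^{-na+o(n)},\qquad\mathbf q(\mathcal D_{\mathbf x})\le e^{-nr+o(n)},$$
$$D(V_{\mathbf x}\|\mathbf q)=n\bar I(s)+o(n),\qquad D(V_{\mathbf x}\|W_{\mathbf x})=n\bar D(s)+o(n).$$
Both log-likelihood ratios have variance $O(n)$ under $V_{\mathbf x}$. If $\bar I(s)<r_\infty$, Chebyshev's inequality gives first $V_{\mathbf x}(\mathcal D_{\mathbf x})\to0$, and then $\varphi(\mathbf x)\ge e^{-n\bar D(s)-o(n)}$. This proves (22).

We now choose $s$.

- If $r_\infty=0$, take $s=0$. By (21), $\kappa\to0$ and $\langle I_i\rangle\to0$.
- If $r_\infty>\bar I(1)$, take $s=1$. By (22), $a\to0$, so $\kappa\to0$ and $\langle D_i\rangle\to0$.
- Otherwise, take the least $s>0$ with $\bar I(s)=r_\infty$. Applying (22) to smaller parameters gives $\limsup a\le\bar D(s)$. If $V^{(i)}$ is the channel assigned to $(s,\pi_i)$, then (7) and (21) yield
$$\kappa+s\big\langle D(\nu_{Y_i|X_i}\|V^{(i)}|\pi_i)\big\rangle\le s\,[a-\bar D(s)]+(1-s)[r-\bar I(s)]+o(1)\le o(1).$$

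In every case $\kappa\to0$. By Pinsker's inequality, the law of $(X_i,Y_i)$ is also close in total variation, on average over $i$, to a law of the form required in (ii). So (ii) holds in the limit. Mutual information with a binary variable is uniformly continuous in total variation, and hence
$$\langle I_i\rangle\to\mathbb E\,I_\tau(X;Y). \tag{23}$$
The same argument for $\mathbf X'$ defines $s'$ and gives $\kappa'\to0$.

*Step 6: Condition (i).* Pass the $Y_i$ independently through arbitrary finite-output channels to obtain $\tilde Y_i$. Then
$$H(\mathbf X|\tilde Y^n)=I(\mathbf X;Y^n)-I(\mathbf X;\tilde Y^n).$$
Expand both terms by the second identity in (21). By data processing, neither $\kappa$ nor $T$ increases when $Y$ is replaced by $\tilde Y$. Therefore
$$-T\le H(\mathbf X|\tilde Y^n)-\sum_i\big[I(X_i;Y_i)-I(X_i;\tilde Y_i)\big]\le n\kappa .$$
The lower bound holds equally for the pair $(\mathbf X,\mathbf X')$. Substituting into $H(\mathbf X,\mathbf X'|\tilde Y^n)\le H(\mathbf X|\tilde Y^n)+H(\mathbf X'|\tilde Y^n)$ gives
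$$\big\langle I(X_i;X_i'|Y_i)-\inf I(X_i;X_i'|\tilde Y_i)\big\rangle\le\kappa+\kappa'+T/n\to0, \tag{24}$$
where each infimum is over finite-output channels which are continuous in $y$.

This infimum is upper semicontinuous in $\tau_i$. In the identity
$$I(X;X'|Y)=I(X,X';Y)+I(X;X')-I(X;Y)-I(X';Y),$$
the first two terms on the right are lower semicontinuous, and the averages of the last two converge by (23). All terms are bounded, so (24) gives
$$\mathbb E\big[I_\tau(X;X'|Y)-\inf I_\tau(X;X'|\tilde Y)\big]\le0.$$
The infimum is unchanged if all channels are allowed: quantize the posterior of $(X,X')$ given $\tilde Y$, and approximate the resulting kernel in $L^1$ by continuous ones. The bracket is therefore nonnegative, so it vanishes almost surely. Thus $\tau$ is stable.

*Step 7: Condition (iii).* Let $s=s'=0$, so that $r,r'\to0$. By (12), $Y$ is independent of $(X,X')$ under $\tau$; denote its law by $q$. Taking means in (17) under the present law gives
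$$a-a'=r-r'-\langle\mathbb E(X_i-X_i')Y_i\rangle\to0.$$
By (C3), the two words differ in $wn+o(n)$ places of the block with probability tending to one. So (C1) and (19) show that both $a$ and $a'$ are at most $w\ln(1/Z)+o(1)$. By (21) and the lower semicontinuity of divergence,
$$\mathbb E\Big[\tfrac12D(q\|W_X)+\tfrac12D(q\|W_{X'})\Big]\le w\ln(1/Z).$$
The bracket equals $D(q\|W_X)$ when $X=X'$, and $D(q\|\beta)+\ln(1/Z)$ otherwise. Both divergences must vanish on the respective events, which is (iii).

Lemma 4 now gives $\mathbb EF>H_0$, contradicting (20). This proves Proposition 1. □

## 5 Applications

Throughout this section the channel is regular, $0<\rho\le1$, and $\mathcal C'$ is as in Theorem 1. Ties in ML decoding are broken uniformly.

### 5.1 Bit Error Probabilities

Let $P_{\rm c}$ be the expected fraction of code bits which the ML decoder gets wrong. For a given linear encoder, let $P_{\rm b}$ be the information-bit error probability. Let $P_{{\rm b}|0}(\mathcal C')$ be the same quantity when the all-zero word is sent and the decoder searches only $\mathcal C'$.

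**Corollary 1.** Consider linear codes of growing length, with rates at least $R(\rho)$ and $P_{\rm e}\to0$.

(a) We have $P_{\rm e}=(1+o(1))P_{{\rm e}|0}(\mathcal C')$ and
$$\limsup\frac{P_{\rm c}}{P_{\rm ML}}\le\delta(\rho).$$
For the random codes of Theorem 2, this ratio tends to $\delta(\rho)$ in probability.

(b) If $P_{\rm e}=e^{-o(N)}$, then $\limsup P_{\rm c}/P_{\rm ML}\le\delta(0)$.

(c) If $P_{\rm e}$ decays faster than every power of $N$, then $P_{\rm b}=(1+o(1))P_{{\rm b}|0}(\mathcal C')$ for every linear encoder.

*Proof.* By (9), $P_{{\rm e}|0}(\mathcal C'')=o(P_{\rm e})$. Also $P_{\rm c}\le(\delta(\rho)+\varepsilon)P_{\rm ML}+P_{{\rm e}|0}(\mathcal C'')$. Since $\varepsilon$ is arbitrary, these facts and Theorem 2 give (a). In (b), condition (8) eventually holds for every positive parameter, and we let that parameter tend to zero. For (c), note that $|P_{\rm b}-P_{{\rm b}|0}(\mathcal C')|\le10P_{\rm e}^{1+c}$, while $P_{\rm b}\ge P_{\rm e}/(2N)$. □

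Part (c) extends expurgation to the bit error probability, to which it is not applied in [17].

### 5.2 Union Bounds above the Cutoff Rate

By (10), for long codes of rate at least $R(\rho)$, any upper bound on $P_{{\rm e}|0}(\mathcal C')$ bounds $P_{\rm e}$ up to the factor $M$. In particular, (4) may be used with $\mathcal U=\{1\le l\le(\delta(\rho)+\varepsilon)N\}$ and with no term for the remaining weights. Similarly,
$$P_{\rm e}\le M\sum_{1\le l\le(\delta(\rho)+\varepsilon)N}A_lZ^l. \tag{25}$$

Let $R_0=E_0(1)=\ln\frac2{1+Z}$ be the cutoff rate, and note that $\delta(1)=Z/(1+Z)$. Suppose that the rate tends to $R=R(\rho)$, that $\delta(\rho)+\varepsilon<\delta(1)$, and that $A_l\le e^{o(N)}B_l$ on the retained weights. Then the exponent of (25) is at least
$$R_0-R+d\big(\delta(\rho)+\varepsilon\,\big\|\,\delta(1)\big),$$
where $d$ is the binary divergence. At $R=R_0$ we have $\rho<1$. So for small $\varepsilon$ this exponent is positive at $R_0$ and on an interval above it.

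Expurgation to the Voronoi neighbors cannot achieve this for any code. The neighbors are the codewords of minimal support [1], and every codeword is a sum of neighbors with disjoint supports. Together with the MacWilliams identity, this gives
$$\exp\Big(\sum_{\text{neighbors }\mathbf c}Z^{w_{\rm H}(\mathbf c)}\Big)\ge\sum_{l\ge0}A_lZ^l\ge2^{K-N}(1+Z)^N.$$
The union–Bhattacharyya bound over the neighbors is therefore at least $N(R-R_0)$.

### 5.3 The Binary Symmetric Channel

On the BSC, $|y|$ is constant, and (6) gives $\delta(\rho)=2\delta_{\rm GV}(1-\delta_{\rm GV})$ at the rate $R(\rho)$. The Elias bound states that every long code has a nonzero word of normalized weight at most this value plus $\varepsilon$. For linear codes with rates between the critical rate and capacity, Theorem 1 strengthens it: such words account for a constant fraction of the error probability, and for almost all of it when $P_{\rm e}\to0$.

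For example, take crossover probability $0.05$ and a rate of $\frac12$ bit per channel use. The trivial expurgation retains normalized weights up to $0.5$, and confinement of the noise retains weights up to $0.220$. The exact radius is approximately $0.196$.

## 6 Conclusions

On regular channels, and at rates from the critical rate up to capacity, the binomial parameter $A(\rho)/(A(\rho)+B(\rho))$ of the modified Shulman–Feder bound is the exact asymptotic radius beyond which the spectrum of every binary linear code may be expurgated. The proof uses compactness and gives no values for $c$, $M$ and $N_0$, so it does not yet produce numerical bounds at a prescribed block length. It does not determine the radius below the critical rate, and it does not cover channels with infinite or heavier-tailed log-likelihood ratios, such as the erasure channel.
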